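# OPTIMAL RATES FOR MULTI-CLASS CLASSIFICATION FROM SPARSELY REVEALED SAME-CLASS PAIRS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how accurately a $K$-class classifier can be learned from $n$ unlabeled instances when each same-class pair is revealed with probability $\rho$. The classifier was known to be identifiable up to a permutation of its labels. We bound the minimax classification error for every class prior, reveal rate and sample size. The upper and lower bounds agree up to constants when the number of classes, or the ratio between consecutive class probabilities, is bounded. They always agree up to a factor of order $\log\log K$. Let $d\ge K$ bound the VC dimension of the induced pair relations. At fixed confidence, the minimax error has order $d/n+Kd/(n^2\rho)$ for uniform classes. Under the least favorable prior, its order is $d/n+\sqrt{Kd/(n^2\rho)}$ for every $K\ge3$. One estimator attains both rates, without logarithmic factors and without knowing the reveal rate or the prior. For two unbalanced classes, we show that a logarithmic factor can be unavoidable.

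## 1 INTRODUCTION

We consider the observation model of Anonymous (2027), in which a learner sees unlabeled instances and a random subset of their same-class pairs. That work introduced the PRIME objective and proved that its population minimizers recover a realizable classifier up to relabeling. Its finite-sample theorem controls a clipped pairwise risk and gives no bound on classification error. The confidence term there has order $n^{-1/2}$, while the excess risk has order $\rho$. The theorem is therefore uninformative when $\rho\ll n^{-1/2}$.

Two obstacles stand in the way of a sharp rate. First, a class of probability $\pi_k$ supplies about $n^2\rho\pi_k^2$ pairs, so information is spread very unevenly over the classes. Second, a revealed pair can refute a classifier that splits a class, but never one that merges two classes.

We address both with *least-splittable voting* (LSV). Its base rule selects a consistent classifier whose cells cannot be split much by any other consistent classifier. This prevents mergers. The rule is run on overlapping subsamples, and the outputs are aligned and combined by a vote.

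Our analysis bounds the classification error of LSV for each prior and gives a corresponding lower bound for all learners. For a fixed dimension and prior, the minimax error vanishes exactly when $n^2\rho\to\infty$. We also give a quantitative form of population recovery for PRIME itself.

## 2 Related Work

**Pairwise supervision.** PRIME adapts the inner-product likelihood of Hsu et al. (2019) to one-sided observations. The closest finite-sample recovery result we know is due to Nguyen et al. (2023). They allow soft class memberships, which we do not. They also observe both positive and negative annotations, and their bounds decay no faster than the inverse square root of the number of pairs. Bao et al. (2018; 2022) treat binary classification. Clémençon et al. (2016) and Papa et al. (2016) bound pairwise risks under subsampling, and Kushagra et al. (2019) measure classes of clusterings by their pairwise VC dimension. Independent same-class pairs also occur in co-training (Blum & Mitchell, 1998; Balcan & Blum, 2010). To our knowledge, no earlier work gives the minimax dependence on the reveal rate and the prior.

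**One-sided observations.** Realizable positive-unlabeled learning is analyzed up to logarithmic factors by Liu et al. (2002) and Mansouri & Ben-David (2025), who select a smallest consistent concept. Our rule instead compares each candidate with all its competitors, in the spirit of minimum-distance estimation (Yatracos, 1985).

**Optimal supervised learning.** Logarithm-free rates with full labels are due to Hanneke (2016), building on Simon (2015), and to Pabbaraju (2026) for multi-class learning. Our subsamples and the induction in Lemma 7 adapt Hanneke's argument. Aligning clusterings before a vote appears in Dudoit & Fridlyand (2003). Lemma 8 follows the unseen-coordinate argument of Ehrenfeucht et al. (1989).

## 3 Proposed Method

### 3.1 Problem Formulation and Observation Model

Let $K\ge2$, and let $\mathcal H$ be a class of measurable maps $\mathcal X\to[K]$. We take $\mathcal H$ countable to avoid measurability questions. Its pair class is
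$$\mathcal G_{\mathcal H}=\{(x,x')\mapsto \mathbb I[h(x)=h(x')]:h\in\mathcal H\}.$$
Throughout, $d$ is an integer with $d\ge\max\{K,\mathrm{VC}(\mathcal G_{\mathcal H})\}$.

The target is $y\in\mathcal H$, and $X_1,\dots,X_n$ are independent with law $P$. Given the instances, each index pair with equal $y$-labels is revealed independently with probability $\rho\in(0,1]$. No other pair is revealed. The error of a classifier $h$ is
$$\mathrm{err}(h)=\min_\sigma P\big(h(X)\ne\sigma(y(X))\big),$$
where $\sigma$ ranges over the permutations of $[K]$.

This is the realizable setting of Anonymous (2027). Indeed, a simplex-valued $f$ with $f(x)^\top f(x')=\mathbb I[y(x)=y(x')]$ is one-hot, so $\mathcal H$ may be taken to consist of the one-hot members of their class.

We number the classes so that their probabilities satisfy $\pi_1\ge\dots\ge\pi_K>0$. For a confidence level $\delta\in(0,1/8]$, put
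$$u=d+\log\frac1\delta,\qquad N=n^2\rho,\qquad M_j=\sum_{k\ge j}\pi_k,\qquad M_{K+1}=0.$$

### 3.2 Least-Splittable Voting

**Base rule.** For $I\subseteq[n]$, let $\mathcal V_I$ contain the $h\in\mathcal H$ that separate no revealed pair within $I$. It always contains $y$. Each $h$ divides $I$ into $K$ cells, possibly empty. List them by nonincreasing size as $\mathcal C_1(h),\dots,\mathcal C_K(h)$, breaking ties by label. For $\mathcal C\subseteq I$, the number of points that $h'$ splits off is
$$\mathrm{sp}(\mathcal C,h')=|\mathcal C|-\max_l|\{a\in\mathcal C:h'(X_a)=l\}|.$$
Our principal score is quadratic:
$$T(h)=\max_{h'\in\mathcal V_I}\sum_{l=1}^K\mathrm{sp}(\mathcal C_l(h),h')^2.$$
When the prior drops sharply between classes $j-1$ and $j$, we also use
$$S_j(h)=\sum_{l>j}|\mathcal C_l(h)|+\max_{h'\in\mathcal V_I}\sum_{l<j}\mathrm{sp}(\mathcal C_l(h),h').$$
Given a score, $h_I$ is its first minimizer over $\mathcal V_I$ in a fixed enumeration of $\mathcal H$.

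**Subsamples.** If $n<128$, return any classifier. Otherwise let $L$ be the largest integer with $64\cdot2^L\le n$. Fix disjoint blocks $D_{\ell,i}\subseteq[n]$ of size $2^\ell$, for $0\le\ell<L$ and $i\in[32]$. The remaining indices form a holdout set $O$ with $|O|\ge n/2$.

For $w=(w_0,\dots,w_{L-1})\in[32]^L$, let $I(w)$ be the union of all blocks other than $D_{0,w_0},\dots,D_{L-1,w_{L-1}}$. Put $h_w=h_{I(w)}$. Note that $|I(w)|\ge2^L>n/128$.

**Vote.** Given permutations $(\hat\sigma_w)_w$, say that $x$ is *covered* if at least $7/8$ of the labels $\hat\sigma_w^{-1}(h_w(x))$ coincide. Choose the permutations to cover as many holdout points as possible. The output $\hat y(x)$ is the most frequent of these labels.

## 4 Theoretical Analysis

We begin at the population level, then give the finite-sample guarantee and the minimax rate. The letters $c,C$ denote positive universal constants. All proofs are in Appendix A.

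### 4.1 Population Recovery

For $f:\mathcal X\to\Delta^{K-1}$, the excess incomplete-similarity risk of PRIME is
$$\Delta_\rho(f)=\mathbb E\,D_{\rm KL}\Big(\mathrm{Bern}\big(\rho\,\mathbb I[y(X)=y(X')]\big)\,\Big\|\,\mathrm{Bern}\big(\rho f(X)^\top f(X')\big)\Big).$$

**Proposition 1 (Stable recovery).** *Every $f$ satisfies*
$$\mathrm{err}(\arg\max f)\le\min_{j\in[K]}\Big\{M_{j+1}+\frac{12\,\Delta_\rho(f)}{\rho\,\pi_j}\Big\}.$$

PRIME's prior regularizer is nonnegative and vanishes at the target, so the bound also holds with the excess of the full objective. Taking $j=K$ and $\Delta_\rho(f)=0$ gives exact classification recovery. For hard partitions, related comparisons of pairwise and pointwise errors appear in Meilă (2012).

### 4.2 Finite-Sample Recovery

Define
$$A_j=\frac un+\frac{u}{N\pi_j}.$$

**Theorem 1 (Adaptive recovery).** *With probability at least $1-\delta$, LSV with the quadratic score satisfies*
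$$\mathrm{err}(\hat y)\le C\min_{j\in[K]}\{M_{j+1}+A_j\}.$$

The bound gives up the classes after the $j$th and charges for learning the others. The estimator uses none of $\rho,\pi,d,\delta$ or $j$.

### 4.3 The Minimax Rate for Each Class Prior

Let $\varepsilon^\star(\pi)$ be the infimum of the $\varepsilon$ with the following property. For every $\mathcal H$ with $\mathrm{VC}(\mathcal G_{\mathcal H})\le d$, some learner has error at most $\varepsilon$ with probability at least $1-\delta$, for all $P$ and $y\in\mathcal H$ with sorted prior $\pi$. The learner may be randomized and may know $\mathcal H,\pi,\rho,\delta$.

For $2\le j\le K$, put
$$\Lambda_j=\max_{i<j}\frac{d}{N\pi_i}\log\Big(1+\frac{N\pi_iM_i}{d}\Big),\qquad B_j=A_{j-1}+\Lambda_j,$$
and define
$$r_\pi=\max_{2\le j\le K}\min\{M_j,A_j,B_j\}.$$
Finally, let $\beta=\max_{j\ge2}\pi_{j-1}/\pi_j$ and $\kappa=1+\log\log(eK)$.

**Theorem 2 (Minimax recovery).** *For every prior $\pi$ and all $d\ge K\ge2$, $n\ge1$, $\rho\in(0,1]$ and $\delta\in(0,1/8]$,*
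$$c\,r_\pi\le\varepsilon^\star(\pi)\le C\min\{\beta,\kappa\}\,r_\pi.$$
*The upper bound is attained by a constant classifier or by LSV with one of the scores $T,S_2,\dots,S_K$. The lower bound holds for a finite class, even when $P$ is known.*

The three terms in $r_\pi$ correspond to three ways of treating class $j$:

- Give it up, together with all smaller classes, at cost $M_j$.
- Learn it from its own revealed pairs, at cost $A_j$.
- Learn the larger classes and obtain class $j$ by elimination, at cost $B_j$.

The logarithm in $B_j$ is a coupon-collector effect. Some small parts of a large class receive no revealed pair, and these resemble parts of a rare class.

### 4.4 Dependence on the Reveal Rate

**Corollary 1 (Least favorable prior).** *Up to universal constants,*
$$\sup_\pi\varepsilon^\star(\pi)\asymp\begin{cases}\min\Big\{1,\ \dfrac un+\dfrac{u+d\log(1+N/d)}{N}\Big\},&K=2,\\[3mm] \min\Big\{1,\ \dfrac un+\sqrt{\dfrac{Ku}{N}}\Big\},&K\ge3.\end{cases}$$
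*For $K\ge3$, the quadratic score attains this rate.*

A third class thus changes the exponent of $N$, because two rare classes cannot both be obtained by elimination. For fixed $\pi,d,\delta$, Theorem 2 also shows that $\varepsilon^\star(\pi)\to0$ if and only if $n^2\rho\to\infty$.

## 5 Examples

**Corollary 2 (Explicit rates).** *The following expressions, capped at one, give the order of $\varepsilon^\star(\pi)$. The constants are universal, except that they depend on $\alpha$ in the third row.*

| Prior | Minimax error |
|---|---|
| $\pi_k=1/K$ | $u/n+Ku/N$ |
| $\pi_k\propto2^{-k}$ | $u/n+\min\{\sqrt{u/N},\ 2^Ku/N\}$ |
| $\pi_k\propto k^{-\alpha}$, $\alpha>1$ | $u/n+\min\{(u/N)^{(\alpha-1)/(2\alpha-1)},\ K^\alpha u/N\}$ |
| Any prior with $K=2$ | $\min\{\pi_2,\ u/n+u/(N\pi_2),\ u/n+(u+d\log(1+N/d))/N\}$ |

For uniform classes, an instance has about $n\rho/K$ revealed neighbors. The first row shows that a constant average degree already gives the same order of minimax error as revealing every same-class pair. This is consistent with the sparse-relation experiments of Anonymous (2027).

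## 6 Conclusion

We have extended population recovery from revealed same-class pairs to finite-sample minimax bounds for every class prior. The bounds are sharp up to constants when $K$ or $\beta$ is bounded, and for the least favorable prior. When both $K$ and $\beta$ are large, a factor of at most $\kappa$ remains open. For classes with pairwise VC dimension below $K$, the upper bounds hold with $d=K$, but we do not claim that they are optimal. The results concern realizable targets and statistical efficiency. We give no efficient implementation of LSV and report no experiments.

## References

Anonymous. Learning multi-class classifiers from incompletely revealed same-class relations. Submission to *ICLR*, 2027.

M.-F. Balcan and A. Blum. A discriminative model for semi-supervised learning. *Journal of the ACM*, 2010.

H. Bao, G. Niu, and M. Sugiyama. Classification from pairwise similarity and unlabeled data. *ICML*, 2018.

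H. Bao, T. Shimada, L. Xu, I. Sato, and M. Sugiyama. Pairwise supervision can provably elicit a decision boundary. *AISTATS*, 2022.

A. Blum and T. Mitchell. Combining labeled and unlabeled data with co-training. *COLT*, 1998.

S. Clémençon, I. Colin, and A. Bellet. Scaling-up empirical risk minimization: Optimization of incomplete U-statistics. *JMLR*, 2016.

S. Dudoit and J. Fridlyand. Bagging to improve the accuracy of a clustering procedure. *Bioinformatics*, 2003.

A. Ehrenfeucht, D. Haussler, M. Kearns, and L. Valiant. A general lower bound on the number of examples needed for learning. *Information and Computation*, 1989.

S. Hanneke. The optimal sample complexity of PAC learning. *JMLR*, 2016.

Y.-C. Hsu, Z. Lv, J. Schlosser, P. Odom, and Z. Kira. Multi-class classification without multi-class labels. *ICLR*, 2019.

S. Kushagra, S. Ben-David, and I. Ilyas. Semi-supervised clustering for de-duplication. *AISTATS*, 2019.

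B. Liu, W. S. Lee, P. S. Yu, and X. Li. Partially supervised classification of text documents. *ICML*, 2002.

F. Mansouri and S. Ben-David. Learning from positive and unlabeled examples: Finite size sample bounds. arXiv:2507.07354, 2025.

M. Meilă. Local equivalences of distances between clusterings: A geometric perspective. *Machine Learning*, 2012.

T. Nguyen, S. Ibrahim, and X. Fu. Deep clustering with incomplete noisy pairwise annotations: A geometric regularization approach. *ICML*, 2023.

C. Pabbaraju. The optimal sample complexity of multiclass and list learning. arXiv:2604.24749, 2026.

G. Papa, A. Bellet, and S. Clémençon. On graph reconstruction via empirical risk minimization: Fast learning rates and scalability. *NeurIPS*, 2016.

N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory A*, 1972.

H. U. Simon. An almost optimal PAC algorithm. *COLT*, 2015.

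V. Vapnik and A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 1971.

Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 1985.

## A Proofs and Auxiliary Derivations

### A.1 Auxiliary Notation and Concentration

Unnumbered constants may change between occurrences. Write $P_k$ for the law of $X$ given $y(X)=k$, and $\pi(J)=\sum_{k\in J}\pi_k$. We use the following elementary facts.

- A binomial variable $W$ with mean $\mu$ satisfies $\Pr(W\le\mu/2)\le e^{-\mu/8}$, $\Pr(W\ge2\mu)\le e^{-\mu/3}$ and $\Pr(W\ge2\mu+t)\le e^{-t}$.
- For $p\ge0$, the map $z\mapsto z\log(1+p/z)$ is nondecreasing.
- Since $\log(1+v)\le\sqrt v$, for $t\ge d$ we have
$$z\le C[d\log(1+z/d)+t]\quad\Longrightarrow\quad z\le C't.\tag{1}$$

Let $E(h,\sigma)=\{x:h(x)\ne\sigma(y(x))\}$. These error sets have VC dimension at most $d+K\le2d$. To see this, take a shattered set and choose one representative of each true class that meets it. Consider the $(h,\sigma)$ that are correct on all representatives. Such a pair errs at another point exactly when $h$ separates that point from its representative. Hence $\mathcal G_{\mathcal H}$ shatters these point–representative pairs, and there are at most $d$ of them.

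The first lemma is a localized form of the symmetrization of Vapnik & Chervonenkis (1971).

**Lemma 1 (Local deviation).** *Let $\xi_1,\dots,\xi_m$ be independent, not necessarily identically distributed. Put $\nu(F)=\sum_a\mathbb I[\xi_a\in F]$ and $\mu(F)=\mathbb E\nu(F)$. Let $\mathcal F$ be a countable family of subsets of a fixed set $R$, with VC dimension at most $2d$. For $t\ge d$, with probability at least $1-e^{-t}$, every $F\in\mathcal F$ satisfies*
$$\mu(F)\le2\nu(F)+C\big[d\log(1+\mu(R)/d)+t\big].$$

*Proof.* Let $\nu'$ count an independent copy $(\xi'_a)$. Jensen's inequality gives
$$\mathbb E\sup_Fe^{(\mu(F)-2\nu(F))/4}\le\mathbb E\sup_Fe^{(\nu'(F)-2\nu(F))/4}.$$
Swap each pair $\xi_a,\xi'_a$ independently with probability $1/2$. For a fixed trace of $F$ on the double sample, the expectation over swaps is a product of factors equal to $1$, $e^{-1/4}$ or $(e^{1/4}+e^{-1/2})/2$. Each factor is at most one. The right side is therefore at most the expected number of traces.

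Put $D=2d$ and $W=\nu(R)+\nu'(R)$. By Sauer's lemma (Sauer, 1972), there are at most $e^D(1+W/D)^D$ traces. With $b=1+\mu(R)/D$,
$$\mathbb E(1+W/D)^D\le b^D\,\mathbb Ee^{W/b}\le b^De^{4\mu(R)/b}\le b^De^{4D}.$$
Markov's inequality completes the proof. □

In a sample of size $m$, let $n_k$ count the points of class $k$. Call the class *typical* if $m\pi_k/2\le n_k\le2m\pi_k$.

**Lemma 2 (Class counts).** *For $t\ge d$, with probability at least $1-e^{-t}$, the atypical classes have total mass at most $Ct/m$.*

*Proof.* By the binomial bounds and a union bound, with this probability every $J\subseteq[K]$ with $m\pi(J)\ge8(t+K+1)$ has a total count between $m\pi(J)/2$ and $2m\pi(J)$. Apply this to the set of classes whose counts are too small, and to the set of classes whose counts are too large. □

### A.2 Proof of Proposition 1

*Proof.* Write $g=f(x)^\top f(x')$ and $\Delta=\Delta_\rho(f)$. On a different-class pair, the divergence is at least $\rho g$. On a same-class pair, it is at least $\rho(g-1-\log g)$, by the inequality $a\log(a/b)\ge a-b$. As $\log2-1/2>1/6$,
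$$\Pr(\text{same class},\,g\le\tfrac12)+\Pr(\text{different classes},\,g>\tfrac14)\le6\Delta/\rho.\tag{2}$$

If $g>1/2$, both vectors have a coordinate above $1/2$, and it is the same coordinate. Otherwise some coordinate would have values $p>1/2>p'$, giving $g\le pp'+(1-p)(1-p')<1/2$.

By averaging, choose $x_k$ in class $k$ so that the set
$$F_k=\{x:y(x)=k,\ f(x_k)^\top f(x)>1/2\}$$
satisfies $1-P_k(F_k)\le(P_k\otimes P_k)(g\le1/2)$. Put $e_k=\pi_k-P(F_k)$. Then $\sum_k\pi_ke_k$ is at most the first term of (2).

The label $\arg\max f$ is constant on $F_k$. Among nonempty sets $F_k$ with a common label, keep a heaviest one. Discard all other classes. Points in two sets with a common label have $g>1/4$. Hence the sum of $P(F_k)^2$ over discarded classes is at most the second term of (2).

Match the kept classes to their labels, and extend the matching to a permutation. Let $b_k$ be its error mass in class $k$. A kept class has $\pi_kb_k\le\pi_ke_k$. A discarded class has $\pi_kb_k\le\pi_k^2\le2P(F_k)^2+2\pi_ke_k$. Thus $\sum_k\pi_kb_k\le12\Delta/\rho$. Finally, $\sum_kb_k\le M_{j+1}+\pi_j^{-1}\sum_k\pi_kb_k$. □

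### A.3 Properties of the Base Rule

Fix $I$ with $m=|I|\ge n/128$. The *main piece* of a true class under $h$ is its largest intersection with a cell of $h$. Let $s_k(h)$ count the points of class $k$ in $I$ that lie outside the main piece.

**Lemma 3 (Splitting).** *With probability at least $1-e^{-u}$, all $h\in\mathcal V_I$ and $J\subseteq[K]$ satisfy*
$$\rho\sum_{k\in J}n_ks_k(h)\le C\Big[d\log\Big(1+\frac\rho d\sum_{k\in J}n_k^2\Big)+u\Big].\tag{3}$$
*On this event, $T(y)\le Cu/\rho$.*

*Proof.* Condition on the instances. For each same-class index pair $e$, let $\xi_e=e$ if the pair is revealed, and let $\xi_e$ be a dummy value otherwise. Let $R$ consist of the same-class pairs in the classes of $J$, and let $F_h\subseteq R$ consist of those that $h$ separates.

The sets $F_h$ have VC dimension at most $d$, and $\nu(F_h)=0$ for $h\in\mathcal V_I$. Every point of class $k$ is separated from at least $s_k(h)$ points of its class. Thus $\mu(F_h)\ge\frac\rho2\sum_{k\in J}n_ks_k(h)$. Lemma 1 with $t=u+K$ and a union bound over $J$ give (3).

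Now fix $h\in\mathcal V_I$. For $i\ge1$, put
$$J_i=\{k:2^{-i}n_k<s_k(h)\le2^{1-i}n_k\},\qquad z_i=\rho\sum_{k\in J_i}n_ks_k(h).$$
Since $\rho\sum_{k\in J_i}n_k^2\le2^iz_i$, inequality (3) gives $z_i\le C[d\log(1+z_i/d)+iu]$. By (1), $z_i\le Ciu$. Therefore
$$\rho\sum_ks_k(h)^2\le\sum_{i\ge1}2^{1-i}z_i\le Cu.\qquad\square$$

**Lemma 4 (Quadratic score).** *Fix $j\in[K]$, put $\eta=M_{j+1}+A_j$, and use the score $T$. With probability at least $1-3e^{-u}$, there is a permutation $\sigma$ such that the classes with $P_k(E(h_I,\sigma))\ge1/2$ have total mass at most $C\eta$.*

*Proof.* Work on the events of Lemma 2, with $t=u$, and Lemma 3. Put $h=h_I$, so that $T(h)\le T(y)\le Cu/\rho$. We discard three sets of classes.

1. Discard the atypical classes. Their mass is at most $Cu/n$.
2. Discard the typical classes with $s_k(h)>n_k/16$. Their squared counts sum to at most $256\,T(y)$.
3. Among the remaining classes whose main pieces lie in one cell $\mathcal C$ of $h$, keep one with a largest main piece and discard the others. The discarded main pieces have total size at most $\mathrm{sp}(\mathcal C,y)$. Since $y\in\mathcal V_I$, the squared counts of all classes discarded in this step sum to at most $(16/15)^2\,T(h)$.

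By typicality, the classes discarded in the last two steps satisfy $\sum\pi_k^2\le Cu/N$. Their mass is therefore at most $M_{j+1}+Cu/(N\pi_j)$.

Map each kept class to the label of its main piece, and extend this injection to a permutation $\sigma$. Let $J$ be the set of kept classes with $P_k(E(h,\sigma))\ge1/2$. Apply Lemma 1 to the instances and the error sets restricted to $y^{-1}(J')$, with a union bound over all $J'\subseteq[K]$. Except with probability $e^{-u}$, taking $J'=J$ gives
$$\frac{m\pi(J)}2\le2\sum_{k\in J}\frac{n_k}{16}+C\big[d\log(1+m\pi(J)/d)+u\big].$$
The first term on the right is at most $m\pi(J)/4$. By (1), $\pi(J)\le Cu/n$. □

**Lemma 5 (Elimination score).** *Let $j\ge2$ and $\eta=M_{j+1}+\kappa B_j$. Suppose that*
$$\pi_{j-1}\ge16\pi_j,\qquad\pi_j\ge C_0\eta,\tag{4}$$
*where $C_0$ is a sufficiently large universal constant. Use the score $S_j$. With probability at least $1-3e^{-u}$, there is a permutation $\sigma$ such that $X_a\in E(h_I,\sigma)$ for at most $Cn\eta$ indices $a\in I$.*

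*Proof.* Work on the events of Lemmas 2 and 3, and on the event
$$\sum_{k>j}n_k\le2mM_{j+1}+u\le3n\eta.$$
For large $C_0$, classes $1,\dots,j$ are then typical, and $n_j>\sum_{k>j}n_k$. Moreover $n_k\ge4n_j$ for $k<j$. Consequently
$$S_j(y)=\sum_{k>j}n_k+\max_{h\in\mathcal V_I}\sum_{k<j}s_k(h).$$

*The score of the target.* Put $\tau=\pi_{j-1}$, $J(z)=\{k<j:\pi_k\le z\}$ and $V(z)=\sum_{k\in J(z)}\pi_k^2$. Using typicality, the identity $1/\pi_k=\int_{\pi_k}^\infty z^{-2}\,\mathrm dz$, and (3), we obtain for $h\in\mathcal V_I$
$$\sum_{k<j}s_k(h)\le\frac2m\int_\tau^\infty\sum_{k\in J(z)}n_ks_k(h)\,\frac{\mathrm dz}{z^2}\le Cn\Big[\frac u{N\tau}+\int_\tau^\infty\frac dN\log\Big(1+\frac{NV(z)}d\Big)\frac{\mathrm dz}{z^2}\Big].$$
If $i=\min J(z)$, then $V(z)\le\pi_iM_i$ and $\pi_i\le z$. The last integrand is thus at most $\Lambda_j/z$. The range $\tau\le z\le\tau\log(eK)$ contributes at most $\Lambda_j\log\log(eK)$.

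For larger $z$, the bound $V(z)\le Kz^2$ gives
$$\log(1+NV(z)/d)\le\log K+2\log(z/\tau)+\log(1+N\tau^2/d).$$
These three terms contribute at most $d/(N\tau)$, $2d/(N\tau)$ and $\Lambda_j$, respectively. Hence $S_j(y)\le s:=Cn\eta$, where $C$ does not depend on $C_0$. Take $C_0$ large enough that $s\le n_j$.

*The selected classifier.* Put $h=h_I$, so that $S_j(h)\le s$. For $k<j$, the main piece of class $k$ has at least $n_k-s>s$ points. It therefore lies in a cell $\mathcal C_{l(k)}(h)$ with $l(k)\le j$.

Suppose that $l(k)=j$ for some $k<j$. Each cell $\mathcal C_{l'}(h)$ with $l'<j$ then has at least $n_k-s$ points. As $y\in\mathcal V_I$, at least $n_k-2s\ge2n_j$ of them belong to one true class $k'$. This forces $k'<j$. It also forces $l(k')=l'$, because $s_{k'}(h)\le s<2n_j$. Thus $l$ maps $[j-1]$ onto $[j]$, which is impossible.

So $l$ maps $[j-1]$ into itself. It is injective, since a cell containing two of these main pieces would have $\mathrm{sp}(\mathcal C,y)>s$. Let $\sigma(k)$ be the label of $\mathcal C_{l(k)}(h)$ for $k<j$, let $\sigma(j)$ be the label of $\mathcal C_j(h)$, and extend $\sigma$ arbitrarily.

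Each of these main pieces has more than $s$ points, so it is the largest true-class part of its cell. The errors outside $\mathcal C_j(h)$ therefore number at most $S_j(h)$. An error inside $\mathcal C_j(h)$ either belongs to a class $k>j$ or lies outside the main piece of a class $k<j$. There are at most $S_j(y)$ such errors. The total is at most $2s$. □

### A.4 Proof of Theorem 1

We treat two cases together. *Case T* is the setting of Lemma 4, and *Case S* is the setting of Lemma 5. In each case $\eta$ is as in that lemma. Since $\eta\ge u/n$, we may assume $n\ge128$.

For each $w$, let $\sigma_w$ be the first permutation satisfying the conclusion of the relevant lemma on $I(w)$, and put $E_w=E(h_w,\sigma_w)$. If there is no such permutation, say that $w$ *fails*, and put $\sigma_w=\mathrm{id}$ and $E_w=\emptyset$. These objects depend on the data only through the instances and pairs within $I(w)$.

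Let $\lambda(m)=m\min\{1,m\rho\pi_j\}$, and define
$$r(m,t)=\begin{cases}\eta+t/\lambda(m)&\text{in Case T},\\(n\eta+t)/m&\text{in Case S}.\end{cases}$$
For $t\ge u$, both cases satisfy
$$r(1,t)\ge1,\qquad r(m,t+5)\le24\,r(2m,t),\qquad r(2^L,u)\le C\eta.\tag{5}$$

**Lemma 6 (Error within an independent region).** *Let $D$ be a block of size $m$. Let $R\subseteq\mathcal X$ be determined by the instances and pairs within $[n]\setminus D$. Let $t\ge u$ and $r=r(m,t)$. With probability at least $1-e^{-t}$, every $w$ with $D\subseteq I(w)$ satisfies*
$$P(R\cap E_w)\le Cr\log\big(e+P(R)/r\big).$$

*Proof.* The data within $D$ are independent of $R$, so we may regard $R$ as fixed. The claim is trivial for a failed $w$.

In Case S, apply Lemma 1 to the instances in $D$ and the error sets restricted to $R$. It gives
$$mP(R\cap E_w)\le C\big[n\eta+d\log(1+mP(R)/d)+t\big].$$
The claim follows from $d/m\le r$ and the monotonicity of $z\log(1+p/z)$.

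In Case T, let $J$ contain the classes $k\le j$ that are typical in $D$ and have $m\pi_k\ge6$. By Lemma 2, except with probability $e^{-t-1}$, the other classes have mass at most $M_{j+1}+Ct/m\le Cr$. Condition on the true labels in $D$. The instances are then independent with their class-conditional laws, and they are independent of the revealed graph.

In each class $k\in J$, mark $\lfloor m\pi_k/6\rfloor$ indices. We process the marked indices in turn, trying to match each to an unused, unmarked neighbor in $D$. At least $m\pi_k/6$ candidates are always available, and the corresponding pairs have not yet been examined. One of these pairs is revealed with conditional probability at least
$$1-e^{-m\rho\pi_j/6}\ge p:=\tfrac1{12}\min\{1,m\rho\pi_j\}.$$
Using an auxiliary coin, match the index to its first available neighbor with conditional probability exactly $p$.

For a marked index $a$, put $\xi_a=(X_a,X_{a'})$ if it is matched to $a'$, and use a dummy value otherwise. The matching indicators are independent, and the matched pairs are disjoint. Hence the $\xi_a$ are independent, and in class $k$ each is a draw from $P_k\otimes P_k$ with probability $p$.

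Apply Lemma 1, with $t+1$, to the sets
$$F_h=\{(x,x'):x\in R,\ h(x)\ne h(x')\}\subseteq R\times\mathcal X.$$
Here $\mu(R\times\mathcal X)\le\lambda(m)P(R)$, and $\nu(F_{h_w})=0$ because $h_w\in\mathcal V_{I(w)}$.

Let $J_w=\{k\in J:P_k(E_w)<1/2\}$. For $k\in J_w$, we have $(P_k\otimes P_k)(F_{h_w})\ge P_k(R\cap E_w)/2$. Also $p\lfloor m\pi_k/6\rfloor\ge\lambda(m)\pi_k/144$. Therefore
$$\frac{\lambda(m)}{288}\sum_{k\in J_w}\pi_kP_k(R\cap E_w)\le C\big[d\log(1+\lambda(m)P(R)/d)+t\big].$$
Since $w$ has not failed, the classes outside $J_w$ have mass at most $Cr$. The claim follows from $d/\lambda(m)\le t/\lambda(m)\le r$. □

**Lemma 7 (Frequent errors).** *Let $R^\star$ be the set of points that belong to $E_w$ for more than $1/16$ of the $w$. With probability at least $1-e^{-u}$, we have $P(R^\star)\le C\eta$.*

*Proof.* For a suffix $v=(w_\ell,\dots,w_{L-1})$, let $\phi_v(x)$ be the fraction of its completions $w$ with $x\in E_w$. Put $R_v=\{\phi_v>1/16\}$. We show by induction on $\ell$ that, for a large universal $\Gamma$ and all $t\ge u$,
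$$\Pr\big(P(R_v)>\Gamma\,r(2^\ell,t)\big)\le e^{-t}.$$
For $\ell=0$, this follows from (5).

Let $v$ start at position $\ell+1$, and consider its extensions $(i,v)$ for $i\in[32]$. The set $R_{(i,v)}$ is determined by the data outside $D_{\ell,i}$. Every completion $w$ of $(i',v)$ with $i'\ne i$ has $D_{\ell,i}\subseteq I(w)$.

Apply the induction hypothesis and Lemma 6 to each $i$, with parameter $t+5$. Except with probability $64e^{-t-5}\le e^{-t}$, all such $i$ and $w$ satisfy
$$P(R_{(i,v)}\cap E_w)\le C\,r(2^\ell,t+5)\log(e+\Gamma).$$

If $x\in R_v$, then $x\in R_{(i,v)}$ for some $i$, and $\sum_{i'\ne i}\phi_{(i',v)}(x)>32/16-1=1$. Hence
$$\mathbb I_{R_v}\le\sum_i\sum_{i'\ne i}\mathbb I_{R_{(i,v)}}\,\phi_{(i',v)}.$$
Integrating and using (5) gives
$$P(R_v)\le24\cdot32^2\,C\log(e+\Gamma)\,r(2^{\ell+1},t).$$
A sufficiently large $\Gamma$ closes the induction. Now take $\ell=L$ and $t=u$. □

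*Proof of Theorem 1.* By Markov's inequality, at most $1/16$ of the $w$ fail, except with probability $48e^{-u}$. Condition on the data in the blocks, and assume this event and the event of Lemma 7.

Use normalized Hamming distance on vectors indexed by $w$. Put
$$\mathbf h(x)=(h_w(x))_w,\qquad\mathbf c_k=(\sigma_w(k))_w,\qquad\hat{\mathbf c}_k=(\hat\sigma_w(k))_w.$$
Distinct $\mathbf c_k$ are at distance one from each other, as are distinct $\hat{\mathbf c}_k$. For $x\notin R^\star$, the vector $\mathbf h(x)$ is within $1/8$ of $\mathbf c_{y(x)}$.

The permutations $(\sigma_w)$ thus cover every point outside $R^\star$. By the optimality of $(\hat\sigma_w)$ and the binomial bound, at most $2nP(R^\star)+u\le Cn\eta$ holdout points are uncovered, except with probability $e^{-u}$.

Call class $k$ *found* if it contains a covered holdout point outside $R^\star$. Then some $\hat{\mathbf c}_l$ is within $1/4$ of $\mathbf c_k$. Every $x\notin R^\star$ in class $k$ has $\mathbf h(x)$ within $3/8$ of $\hat{\mathbf c}_l$, so $\hat y(x)=l$. By the triangle inequality, distinct found classes receive distinct labels.

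Let $J$ be the set of classes that are not found. All holdout points in $y^{-1}(J)\setminus R^\star$ are uncovered. The lower binomial bound, with a union bound over the $2^K$ possible sets $J$, gives $P(y^{-1}(J)\setminus R^\star)\le C\eta$, except with probability $e^{-u}$. In both cases we have proved
$$\Pr\big(\mathrm{err}(\hat y)>C\eta\big)\le51e^{-u}\le51\delta.\tag{6}$$
Replacing $\delta$ by $\delta/51$ changes $u$ by at most a constant factor. Case T with the best $j$ gives the theorem. □

### A.5 Proof of the Upper Bound in Theorem 2

*Proof.* It suffices to obtain failure probability $51\delta$, since replacing $\delta$ by $\delta/51$ changes $r_\pi$ by at most a constant factor.

If $M_2\le r_\pi$, use a constant classifier. Otherwise let $j\ge2$ be the largest index with $M_j>r_\pi$. Then
$$M_{j+1}\le r_\pi,\qquad A_{j-1}\le\min\{A_j,B_j\}\le r_\pi.$$
Since $A_j\le(\pi_{j-1}/\pi_j)A_{j-1}$, Theorem 1 gives error at most $C\beta r_\pi$. To obtain $C\kappa r_\pi$, distinguish three cases.

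- If $A_j\le r_\pi$ or $\pi_{j-1}<16\pi_j$, apply Theorem 1 at index $j$.
- If $\pi_j<2C_0\kappa r_\pi$, then $M_j\le C\kappa r_\pi$. Apply Theorem 1 at index $j-1$.
- Otherwise $B_j\le r_\pi$, so $M_{j+1}+\kappa B_j\le2\kappa r_\pi$ and (4) holds. Apply (6) in Case S.

The choice of estimator depends only on $n,\rho,\pi,d,\delta$. □

### A.6 Proof of the Lower Bound in Theorem 2

**Construction.** Put $q=\lfloor(d+1)/3\rfloor\ge d/4$. Choose an integer $Q\ge2$, a mass $a>0$, and a probability distribution $\theta$ on ordered pairs $(k,l)$ of distinct classes. We require its marginals to satisfy
$$Qa\,\theta_1(k)+a\,\theta_2(k)\le\pi_k/2\quad\text{for all }k.\tag{7}$$

The domain has a point $(b,v,k,l)$ of mass $a\theta(k,l)/q$ for each $b\in[q]$, $v\in[Q]$ and $(k,l)\in\operatorname{supp}\theta$. We call $b$ its *group*, $(b,v)$ its *site*, $k$ its *default label* and $l$ its *alternative label*. Each class $k$ also has an anchor, whose only label, and default, is $k$. The anchor has mass
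$$\pi_k-(Q-1)a\theta_1(k)-a\theta_2(k)\ge\pi_k/2.$$
This defines $P$.

For $\omega\in[Q]^q$, the classifier $y_\omega$ uses the alternative labels on the sites $(b,\omega_b)$ and the default labels elsewhere. Every $y_\omega$ has prior exactly $\pi$. Let $\mathcal H=\{y_\omega\}$.

Any $3q$ pairs involve at most $6q$ points. If $m_b$ of these points lie in group $b$, then $\mathcal H$ labels them in at most $\prod_b(1+m_b)\le7^q<2^{3q}$ ways. Thus $\mathrm{VC}(\mathcal G_{\mathcal H})\le3q-1\le d$.

The distance $\min_\sigma P(h\ne\sigma\circ h')$ satisfies the triangle inequality. Between two members of $\mathcal H$, the identity permutation is optimal. Indeed, it errs on at most half of each class, while a permutation that moves the class errs on its anchor. Hence
$$\min_\sigma P(y_{\omega'}\ne\sigma\circ y_\omega)=\frac{2a}q\,|\{b:\omega_b\ne\omega'_b\}|.\tag{8}$$
In the next two proofs, $\omega$ is uniformly distributed.

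**Lemma 8 (Two sites per group).** *For $1\le i<K$, we have $\varepsilon^\star(\pi)\ge c\min\{M_{i+1},A_i\}$.*

*Proof.* Take $Q=2$ and $\theta(k,k+1)=\pi_{k+1}/M_{i+1}$ for $i\le k<K$. Take $a=c_1\min\{M_{i+1},A_i\}$ with $c_1=1/512$. Then (7) holds.

Generate the observations by querying each index pair independently with probability $\rho$, and revealing the queried same-class pairs. Call a pair *sensitive for $b$* if one of its instances lies in group $b$ and the two instances have a possible label in common. Call group $b$ *hidden* if no such pair is queried. This property does not depend on $\omega$.

Each group has mass $2a/q$. By (7), the points that can take label $k$ have mass at most $2\pi_k$. The expected number of pairs sensitive for a given group is therefore at most $8n^2a\pi_i/q$. We claim that
$$\Pr(b\text{ is not hidden})\le16c_1u/q,\qquad\Pr(\text{all groups are hidden})\ge e^{-32c_1u}.\tag{9}$$

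If $a\le3c_1u/n$, note that a group with no sample point is hidden. The two probabilities are then at most $2na/q$ and at least $(1-2a)^n\ge e^{-4na}$, respectively, which gives (9).

Otherwise $A_i>3u/n$, so $a\le2c_1u/(N\pi_i)$. Together with $a\le c_1K\pi_i$ and $K\le u$, this gives $a^2\le2c_1^2u^2/N$, and hence $\rho<1/2$. The first bound in (9) now follows by counting queried sensitive pairs. The second follows from Jensen's inequality and $1-\rho\ge e^{-2\rho}$.

If $\log(1/\delta)\le d$, then $u\le8q$. By (9) and Markov's inequality, at least half the groups are hidden with probability at least $1/2$. If $\log(1/\delta)>d$, all groups are hidden with probability at least $\delta^{64c_1}$. In both cases, at least half the groups are hidden with probability greater than $2\delta$.

Condition on instances and queries for which this happens. Flipping all hidden coordinates of $\omega$ leaves the observations unchanged. By (8), it moves the target by at least $a$. Any learner therefore has error at least $a/2$ with conditional probability at least $1/2$, and so with total probability greater than $\delta$. □

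**Lemma 9 (Many sites per group).** *Let $i<j$, suppose that $M_j\le2\pi_j$, and put $\zeta=N\pi_iM_i/d$. Then $\varepsilon^\star(\pi)\ge c\,a_0$, where*
$$a_0=\min\Big\{\pi_j,\ \frac u{N\pi_j},\ \frac d{N\pi_i}\log(1+\zeta)\Big\}.$$

*Proof.* If $\rho>1/2$, then $a_0\le\sqrt{u/N}\le u/n$. If $\zeta$ is below a universal constant, then $a_0\le CA_i$. Since $a_0\le M_{i+1}$, Lemma 8 covers both situations. We may therefore assume that $\rho\le1/2$ and that $Q=\lfloor\sqrt\zeta\rfloor$ is at least $11^8$.

Let $M=\sum_{k=i}^{j-1}\pi_k$, so that $M\ge M_i/3$. Take $\theta(k,j)=\pi_k/M$ for $i\le k<j$, and $a=c_2a_0$ with $c_2=1/5000$. We have $a\le\pi_j/2$ and
$$Qa\le c_2M_i\,\zeta^{-1/2}\log(1+\zeta)\le M/2,$$
so (7) holds. Since $1+\zeta\le Q^3$ and $d\le4q$,
$$Na\pi_j\le c_2u,\qquad Na\pi_j\le Na\pi_i\le12c_2\,q\log Q.\tag{10}$$

*An event with few informative groups.* Call a sample point *selected* if it lies in a site $(b,\omega_b)$. Among the index pairs containing a selected point, let $Y$ count those with equal default labels, and let $Y'$ count those with equal true labels. Then $\mathbb EY\le2n^2a\pi_i$ and $\mathbb EY'\le n^2a\pi_j$. With probability at least $3/4$,
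$$Y\le16n^2a\pi_i,\qquad Y'\le8n^2a\pi_j.\tag{11}$$

Let $U_0$ be the set of groups having a selected point in some revealed pair. Let $F$ be the event that (11) holds and $|U_0|\le q/2$, and put $p=\Pr(F)$.

Given $\omega$ and the instances, the number of revealed pairs at selected points is $\mathrm{Bin}(Y',\rho)$. Considering the outcome zero gives
$$p\ge\tfrac34e^{-16Na\pi_j}\ge\tfrac34Q^{-192c_2q}.\tag{12}$$

We also have $p>2\delta$. If $\log(1/\delta)>d$, then (10) and (12) give $p\ge\frac34\delta^{32c_2}>2\delta$. Otherwise, under (11), the binomial mean is at most $64c_2q$. The binomial variable is then at most $q/4$ with probability at least $2/3$. Each revealed pair meets at most two groups, so $p\ge1/2$.

*Change of measure.* For $U\subseteq[q]$, let $y_{\omega,U}$ use the alternative labels only on the sites $(b,\omega_b)$ with $b\in U$. Consider data generated by $y_\omega$ on the event $F\cap\{U_0=U\}$. The selected points in groups outside $U$ are isolated, so the revealed graph is also consistent with $y_{\omega,U}$.

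A consistent graph with $k$ edges has conditional probability $\rho^k(1-\rho)^{s-k}$, where $s$ is the number of same-class pairs. Every pair that is same-class under $y_{\omega,U}$ but not under $y_\omega$ is counted by $Y$. The likelihood ratio of $y_\omega$ to $y_{\omega,U}$ is therefore at most
$$(1-\rho)^{-Y}\le e^{32Na\pi_i}\le Q^{384c_2q}.$$

Round the learner's output to a nearest $y_{\hat\omega}$. If its error is below $a/4$, then by (8), $\hat\omega$ and $\omega$ differ in fewer than $q/4$ coordinates. When $|U|\le q/2$, they must then agree in at least $q/4$ coordinates outside $U$.

For data generated by $y_{\omega,U}$, those coordinates of $\omega$ are uniform and independent of the data. Such agreement then has probability at most $2^qQ^{-q/4}$. Summing over $U$ gives
$$\Pr(F,\ \mathrm{err}<a/4)\le4^qQ^{384c_2q-q/4}\le p/2.$$
The last step uses (12), $576c_2<1/8$ and $Q^{1/8}\ge11$. Thus the error is at least $a/4$ with probability at least $p/2>\delta$. □

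*Proof of the lower bound.* For every $j\ge2$,
$$\min\{M_j,A_j,B_j\}\le\min\{M_j,A_{j-1}\}+\min\Big\{M_j,\frac u{N\pi_j},\Lambda_j\Big\}.$$
Lemma 8 with $i=j-1$ bounds the first term by $C\varepsilon^\star(\pi)$. If $M_j>2\pi_j$, then $j<K$ and $M_j\le2M_{j+1}$, so Lemma 8 with $i=j$ bounds the second term. Otherwise Lemma 9 bounds it, with $i$ attaining the maximum in $\Lambda_j$. Every construction used a finite class and a single distribution $P$. □

### A.7 Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* The uniform prior has $r_\pi=\min\{1-1/K,\ u/n+Ku/N\}$. This supplies the lower bound $c\min\{1,u/n\}$ in both cases.

Let $K\ge3$ and $\tau=\sqrt{u/(KN)}$. If $\pi_1<\tau$, then $K\tau>1$ and the upper bound is trivial. Otherwise apply Theorem 1 at the last $j$ with $\pi_j\ge\tau$, for which $M_{j+1}+A_j\le u/n+2K\tau$.

For the lower bound, take $\pi_2=\dots=\pi_K=\min\{\tau,1/K\}$. Then $M_3\ge\frac13\min\{K\tau,1\}$, and both $A_3$ and $B_3$ are at least $A_2\ge K\tau$.

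For $K=2$, we have $M_1=1$ and $\pi_1\ge1/2$. Theorem 2 gives
$$\varepsilon^\star(\pi)\asymp\min\Big\{\pi_2,\ \frac un+\frac u{N\pi_2},\ \frac un+\frac{u+d\log(1+N/d)}N\Big\},\tag{13}$$
which proves the upper bound. If $N<4u$, the uniform prior gives a constant lower bound. Otherwise take $\pi_2=\sqrt{u/N}$, and note that $(u+d\log(1+N/d))/N\le2\sqrt{u/N}$. □

*Proof of Corollary 2.* The last row is (13). In the other rows $\beta$ is bounded. Since $A_j\le\beta A_{j-1}\le\beta B_j$, Theorem 2 gives
$$\varepsilon^\star(\pi)\asymp\min\{M_2,u/n\}+\max_{2\le j\le K}\min\Big\{M_j,\frac u{N\pi_j}\Big\}.$$
The uniform case is immediate. In the geometric case, $M_j\asymp\pi_j\asymp2^{-j}$. In the power-law case, $\pi_j\asymp j^{-\alpha}$ and $M_j\lesssim j^{1-\alpha}$, with a matching lower bound on $M_j$ for $j\le K/2+1$. Balancing the two terms in the last minimum, subject to $2\le j\le K$, gives the stated expressions. □
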